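# How Much Practice Is Enough? The Optimal Budget Factor for Task Selection from Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Task selectors for skill-evolving agents are usually analyzed through one-step progress, but they are judged by the skills the agent has when practice ends. We determine how much extra practice a selector needs to match the final performance of the best fully informed curriculum. The selector sees one trajectory of binary outcomes. It does not know the nonlinear learning dynamics, the item parameters, or the held-out objective. Suppose that the effects of the tasks span at most $r$ skill directions at each state, and that one unit of practice sets the agent back by at most $\theta$ units. For smooth, gradual learners whose skill changes affect their outcomes, the optimal budget factor is exactly $r/(1-(r-1)\theta)$ when $\theta<1/r$, and it is infinite when $\theta\ge 1/r$. In particular, if extra practice never hurts, the factor for $K$ latent skills is $K$, however large the task pool or deep the prerequisites. One policy attains this factor for all admissible objectives simultaneously, with an additive error of the optimal order $T^{-1/5}$. By contrast, exact maximization of gap-weighted progress has no finite factor, and feedback through a scalar linear score requires a factor as large as the pool.

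## 1 Introduction

An agent that learns from its own experience depends on the tasks it is given. Automatic curricula commonly choose these tasks by estimating learning progress and passing it to a bandit algorithm (Oudeyer et al., 2007; Graves et al., 2017; Matiisen et al., 2017). Zhang et al. (2026) develop this idea for language-model agents. Their method, SPG-Select, uses multidimensional item response theory (MIRT) to infer a $K$-dimensional skill profile from binary outcomes. It predicts a vector of progress for each task and weights the coordinates by the current proficiency gaps.

Their regret bound concerns a surrogate reward and compares one-step decisions along the realized history. As they point out, the surrogate does not directly measure true skill change. Even exact measurements would not close this gap. A prerequisite task may produce almost no immediate progress and still be necessary for everything that follows. Its value depends on states that the agent has not visited, and the selector cannot reset the agent to explore them.

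Comparison with the best curriculum may therefore seem impossible. However, if the agent has few latent skills, its many tasks move it in few independent directions. A selector might then advance along every useful direction at once, without learning which one matters. This leads to our question: *how much more practice does a selector that sees only binary outcomes need than a teacher who knows everything about the learner?*

The answer has four parts. First, we give a policy, Cover-Select, and bound its true final performance against the best curriculum for unknown nonlinear dynamics. The dynamics may include prerequisites, order effects, and limited negative transfer. Second, we determine the optimal budget factor exactly. As interference grows, the factor rises from $r$ toward $r^2$ and then jumps to infinity at $\theta=1/r$. Below this threshold, revealing the objective and the exact skill state does not improve it. Third, we show that the policy's $T^{-1/5}$ error rate is optimal. Fourth, we separate two design choices in SPG-Select. Vector-valued feedback is what removes the pool size from the factor, whereas greedily maximizing its gap-weighted sum gives no finite factor.

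**Related work.** Earlier guarantees use a one-step comparator (Zhang et al., 2026; Ornik et al., 2017), independent or diminishing-returns learning curves (Lopes and Oudeyer, 2012; Heidari et al., 2016), or a given learner model (Vats et al., 2026). To our knowledge, none compares with the best curriculum for unknown coupled nonlinear dynamics at a factor independent of the pool size. Our geometric step is closest to a lemma of Sawarni et al. (2023). Appendix A discusses these connections.

## 2 Problem Setup

A learner practices tasks from a pool $\mathcal T=[M]$. Its latent state $\boldsymbol s_t$ lies in a closed convex set $\mathcal S\subseteq\mathbb R^K$ with nonempty interior, such as $[0,1]^K$. In round $t$, the selector chooses $\tau_t$ and observes $y_t\in\{0,1\}$. The state then becomes $\boldsymbol s_{t+1}=\boldsymbol s_t+\boldsymbol\Delta_t\in\mathcal S$. Conditional on the whole past and on $\tau_t$,

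$$
\mathbb E[y_t]=p_{\tau_t}(\boldsymbol s_t),\qquad 
\mathbb E[\boldsymbol\Delta_t]=\frac{\boldsymbol f_{\tau_t}(\boldsymbol s_t)}{T},\qquad 
\|\boldsymbol\Delta_t\|\le \frac LT. \tag{1}
$$

Unmarked norms are Euclidean. The integer $T$ is the teacher's budget, and (1) says that learning is gradual on this scale. The update $\boldsymbol\Delta_t$ may depend on $y_t$. The selector receives $N=\lfloor\Gamma T\rfloor$ rounds, and we call $\Gamma$ its *budget factor*.

The response functions $p_\tau$ and progress fields $\boldsymbol f_\tau$ are unknown. MIRT is the case $p_\tau(\boldsymbol s)=\operatorname{sigmoid}(\boldsymbol a_\tau^\top\boldsymbol s-a_{\tau,0})$. Let $\mathbf F(\boldsymbol s)$ be the matrix with columns $\boldsymbol f_\tau(\boldsymbol s)$. The learner has *rank at most $r$* if $\operatorname{rank}\mathbf F(\boldsymbol s)\le r$ at every state. One can always take $r=K$.

A *schedule* is a finite sequence of tasks with real durations, measured in units of $T$ rounds. Practicing $\tau$ for duration $\rho$ follows the equation $\dot{\boldsymbol s}=\boldsymbol f_\tau(\boldsymbol s)$ and leads to a state $\Psi_\tau^\rho(\boldsymbol s)$. An *objective* is a $1$-Lipschitz function $U:\mathcal S\to\mathbb R$, such as a rescaled held-out success rate or the weakest skill. Its value function is

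$$
V(u,\boldsymbol s)=\sup\{U(\boldsymbol s'):\ \text{a schedule of total duration at most }u\text{ leads from }\boldsymbol s\text{ to }\boldsymbol s'\}.
$$

Our benchmark is $V(1,\boldsymbol s_1)$. By Lemma 1, no adaptive teacher with $T$ rounds exceeds it by more than $O(T^{-1/2})$, even with full knowledge of the learner.

If one unknown task could cause irreparable damage, no guarantee would be possible. We measure damage by the budget needed to repair it.

**Definition 1.** An objective has *interference at most $\theta\ge0$* if, for all $\boldsymbol s$, $\tau$, and $u,\rho\ge0$,

$$
V\big(u+\theta\rho,\Psi_\tau^\rho(\boldsymbol s)\big)\ge V(u,\boldsymbol s). \tag{2}
$$

Thus $\theta=0$ whenever adding practice before a schedule cannot lower its result. Practice may still be useless.

For example, let $\mathcal S=[0,1]^K$, and suppose that each component $f_{\tau,k}$ is nonnegative and nondecreasing in every coordinate other than $k$. By the Kamke–Müller theorem (Smith, 1995), Lipschitz fields with the latter property have order-preserving flows. Since also $\Psi_\tau^\rho(\boldsymbol s)\ge\boldsymbol s$, every nondecreasing objective has $\theta=0$. This class allows arbitrary prerequisite graphs with monotone Lipschitz gates, plateaus, and increasing returns. It also includes learning from successes, $f_{\tau,k}(\boldsymbol s)=b_{\tau k}\,p_\tau(\boldsymbol s)(1-s_k)$, with $b_{\tau k}\ge0$ and nonnegative MIRT loadings.

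## 3 Method

Like SPG-Select-R, Cover-Select estimates vector-valued progress and discards its estimates at epoch boundaries. It uses them to find one task mixture that contains a fixed share of the effect of every task.

The inputs are $T$, a rank bound $r\ge1$, an interference bound $\theta<1/r$, and a factor $\Gamma>1/c$, where

$$
c=\frac{1-(r-1)\theta}{r},\qquad 
R=\frac{(r+1)c}{1-r\theta},\qquad 
\alpha=\frac{c-1/\Gamma}{c+\theta}. \tag{3}
$$

These quantities satisfy $0<c\le1$, $\ 1\le R\le 2/(1-r\theta)$, and $0<\alpha<1$.

**Anchor tasks.** The policy probes $d$ anchor tasks, numbered $1,\dots,d$. It knows coefficients $\boldsymbol\phi_\tau\in\mathbb R^d$ such that $\boldsymbol f_\tau=\sum_{j\le d}\phi_{\tau j}\boldsymbol f_j$ and $\|\boldsymbol\phi_\tau\|_1\le b$, where $b\ge1$. Without side information, every task is an anchor, so $d=M$ and $b=1$. If progress is linear in a known $d$-dimensional task embedding, with unknown state-dependent weights, a barycentric spanner gives anchors with $b\le d$ (Awerbuch and Kleinberg, 2008).

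**Progress estimation.** Every assessment is also practice, so the policy must cancel the effect of its own measurements. A *sweep* consists of $n$ passes through the anchors in a fixed order and takes $m=dn$ rounds. To probe anchor $j$, the policy runs two sweeps, practices $j$ for $m$ rounds, and runs a third sweep. Let $\boldsymbol Y_j^{(1)},\boldsymbol Y_j^{(2)},\boldsymbol Y_j^{(3)}\in[0,1]^d$ be the anchor success frequencies in these sweeps. Set

$$
\widehat{\boldsymbol g}_j=\frac Tm\Big(\boldsymbol Y_j^{(3)}-2\boldsymbol Y_j^{(2)}+\boldsymbol Y_j^{(1)}\Big). \tag{4}
$$

Let $\widehat{\mathbf G}\in\mathbb R^{d\times M}$ have columns $\sum_j\phi_{\tau j}\widehat{\boldsymbol g}_j$. Only the linear relations among these columns will matter. The policy therefore never fits item parameters or identifies latent coordinates.

**Covering mixture.** Let $\mathcal P$ be the probability simplex on $\mathcal T$, and define

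$$
\mathcal Z_\tau=\Big\{\boldsymbol z\in\mathbb R_+^M:\ \|\boldsymbol z\|_1\le R,\ \ z_\tau-\theta\sum_{j\ne\tau}z_j\ge c\Big\}.
$$

An allocation in $\mathcal Z_\tau$ contains at least $c$ units of task $\tau$ after paying for the possible interference of its other tasks. The policy solves the linear program

$$
\min_{\boldsymbol x\in\mathcal P,\ \boldsymbol z^\tau\in\mathcal Z_\tau\ (\tau\in\mathcal T)}\ \ \max_{\tau\in\mathcal T}\ \big\|\widehat{\mathbf G}(\boldsymbol x-\boldsymbol z^\tau)\big\|_\infty. \tag{5}
$$

The allocations $\boldsymbol z^\tau$ are never played. They certify that $\boldsymbol x$ is useful whichever task the teacher would choose.

**Algorithm overview.** Each epoch has $H$ rounds. The policy probes all anchors, solves (5), and samples from $\boldsymbol x$ for the rest of the epoch. Its parameters are

$$
\iota=\log(6d^2),\qquad 
\eta=\Big(\frac{d^4\iota}{\alpha^3T}\Big)^{1/5},\qquad 
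n=\Big\lceil\frac{\alpha\eta T}{d^2}\Big\rceil,\qquad 
H=\Big\lceil\frac{4dm}{\alpha}\Big\rceil. \tag{6}
$$

Appendix B lists the steps. All probes count against the budget.

## 4 Theoretical Analysis

Appendix C states the assumptions and contains all proofs. Assumption 1 bounds the size and Lipschitz constants of $\boldsymbol f_\tau$ and $\nabla p_\tau$ by $L$. Assumption 2 says that each direction of progress affects some anchor's success probability, with sensitivity at least $\kappa$. It holds for any MIRT model whose anchor loadings span $\mathbb R^K$. The policy knows neither $L$ nor $\kappa$.

For an objective $U$, let $\Lambda\ge1$ be a Lipschitz constant of $V(u,\cdot)$ that is valid for all $u\le1$. One may always take $\Lambda=e^L$.

**Theorem 1.** *Let the learner have rank at most $r$ and satisfy Assumptions 1 and 2. Let $\theta<1/r$ and $\Gamma>r/(1-(r-1)\theta)$, and suppose that $\eta\le1$. For a run of Cover-Select there is a random variable $Z\ge0$ with*

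$$
\mathbb E Z\le \frac{1300\,\Gamma bRL^3}{\kappa}\Big(\frac{d^4\log(6d^2)}{\alpha^3T}\Big)^{1/5}
$$

*such that, simultaneously for every objective with interference at most $\theta$ and every $t\le N$,*

$$
U(\boldsymbol s_{t+1})\ \ge\ V\Big(\frac{t}{\Gamma T},\boldsymbol s_1\Big)-\Lambda Z.
$$

Each objective is compared with its own optimal curriculum, although the selector produces only one trajectory. The error bound depends on the pool through the anchors, with no separate dependence on $M$ or $K$.

**Definition 2.** Take every task as an anchor. A factor $\Gamma$ is *sufficient* for $(r,\theta)$ if, for every fixed $(K,M,L,\kappa)$, some sequence of policies satisfies

$$
\limsup_{T\to\infty}\ \sup\big[V(1,\boldsymbol s_1)-\mathbb E\,U(\boldsymbol s_{N+1})\big]\le0.
$$

The supremum is over learners of rank at most $r$ satisfying Assumptions 1 and 2, and over objectives with interference at most $\theta$. Let $\Gamma^\star(r,\theta)$ be the infimum of the sufficient factors.

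**Theorem 2.** *For every $r\ge1$,*

$$
\Gamma^\star(r,\theta)=
\begin{cases}
\dfrac{r}{1-(r-1)\theta},&0\le\theta<1/r,\\[8pt]
\infty,&\theta\ge1/r.
\end{cases}
$$

*The lower bounds hold for MIRT learners with $K=r$.*

These lower bounds use the fact that the objective is held out. The next theorem shows that ignorance of the future dynamics alone forces the same factor below the threshold.

**Theorem 3.** *Let $r\ge1$, $\theta\ge0$, and $\Gamma>0$ satisfy $\Gamma\,(1-(r-1)\theta)<r$, and let $\rho_0>0$. There are a fixed objective $U$ with values in $[0,1]$ and a distribution over MIRT learners with the following properties.*

1. *Every learner has $K=r+2$, rank at most $r$, interference at most $\theta$, and $V(1,\boldsymbol s_1)=1$. Assumptions 1 and 2 hold with common constants independent of $T$.*
2. *For all large $T$, every randomized policy has $U(\boldsymbol s_t)=0$ for all $t\le N+1$ with probability at least $1-\rho_0$. This holds even if it knows $U$ and observes $\boldsymbol s_t$ and $\mathbf F(\boldsymbol s_t)$ in every round.*

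Below the threshold, binary feedback therefore costs nothing in the budget factor. Its cost appears in the additive error, whose exponent cannot be improved by any constant increase in budget.

**Theorem 4.** *Fix $\Gamma\ge1$. For all large $T$ and every policy, there is a MIRT learner with $K=2$, $M=\lceil12\Gamma\rceil$, $L=2$, and $\kappa$ depending only on $\Gamma$, for which a fixed, known objective has zero interference and*

$$
V(1,\boldsymbol s_1)-\mathbb E\,U(\boldsymbol s_{N+1})\ge\tfrac12\,(576\,\Gamma^2T)^{-1/5}.
$$

The proof of Theorem 1 never estimates $V$. The long-term value of a small step is a linear function of that step, given by the unknown gradient of $V$. In units of budget, some task has value at least $1$, and no task has value below $-\theta$ (Lemma 3). Helly's theorem supplies one mixture whose value is at least $c$ for every such gradient (Lemma 2). This mixture depends only on the current progress vectors, which can be estimated from outcomes (Lemma 5).

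## 5 Ablation Study

SPG-Select uses the gap weights $\operatorname{softmax}((\mathbf 1-\widehat{\boldsymbol s}_t)/\gamma_g)$ for a profile $\widehat{\boldsymbol s}_t\in[0,1]^K$. Call the policy that maximizes their inner product with the true progress $\boldsymbol f_\tau(\boldsymbol s_t)$ the *gap-weighted oracle*. When the surrogate is replaced by true progress, this policy has zero dynamic pseudo-regret in the sense of Zhang et al. (2026).

**Proposition 5.**

*(a) For all $\Gamma,\gamma_g>0$, there is a learner on $[0,1]^2$ with two tasks for which the weakest-skill objective has zero interference and $V(1,\boldsymbol s_1)\ge0.99$. For all large $T$, the gap-weighted oracle ends with $U(\boldsymbol s_{N+1})=0$, whatever profiles it uses.*

*(b) Let $\mathbf P$ be a matrix with $K$ columns and rank less than $K$. Suppose that a policy has no task features and that its only feedback is the exact value of $\mathbf P\boldsymbol s_t$. For some learner of rank at most $2$ and some objective with zero interference, $U(\boldsymbol s_1)=0$, $V(1,\boldsymbol s_1)=1$, and $\mathbb E\,U(\boldsymbol s_{N+1})\le\Gamma/M$.*

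Part (b) includes uniform sampling and any selector driven by one fixed linear score. On both families, Cover-Select succeeds with every factor greater than $2$, provided the loadings span the state space.

## 6 Conclusion

The budget needed to replace a fully informed teacher is determined by the rank of the learner and its level of interference. A covering mixture estimated from binary outcomes attains the optimal factor and the optimal error exponent.

Three limitations remain. The finite-sample bound is informative only when $T$ is much larger than $d^4$, and $\Lambda$ can be exponential in $L$, so the bound does not explain experiments with a few hundred rounds. We have not measured the interference of any language-model backend. Finally, for a *known* objective, our results determine the factor when $\theta<1/r$ and show that it is infinite when $(r-1)\theta\ge1$. Whether it is finite between these thresholds is open.

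## References

- B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.
- M. Bardi and I. Capuzzo-Dolcetta. *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Birkhäuser, 1997.
- O. Besbes, Y. Gur, and A. Zeevi. Stochastic multi-armed-bandit problem with non-stationary rewards. *NeurIPS*, 2014.
- A. Blum and K. Ravichandran. Nearly-tight approximation guarantees for the improving multi-armed bandits problem. *ALT*, 2025.
- L. Danzer, B. Grünbaum, and V. Klee. Helly's theorem and its relatives. In *Convexity*, AMS, 1963.
- A. Graves, M. Bellemare, J. Menick, R. Munos, and K. Kavukcuoglu. Automated curriculum learning for neural networks. *ICML*, 2017.
- Z. Han, Y. Chen, J. Jiang, T. Shi, and K. Stevens. Stochasticity is not the hard part: Reduction and complexity in instructional sequencing over prerequisite DAGs. arXiv:2608.05455, 2026.
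- H. Heidari, M. Kearns, and A. Roth. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.
- Z. Hu, Y. Yao, J. Zhang, and Z. Zhou. Dynamic regret for non-stationary linear bandits via misspecification reductions. arXiv:2607.02891, 2026.
- B. Kalyanasundaram and K. Pruhs. Speed is as powerful as clairvoyance. *JACM*, 2000.
- J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian J. Math.*, 1960.
- T. Liggett. *Interacting Particle Systems*. Springer, 1985.
- M. Lopes and P.-Y. Oudeyer. The strategic student approach for life-long exploration and learning. *ICDL*, 2012.
- T. Matiisen, A. Oliver, T. Cohen, and J. Schulman. Teacher-student curriculum learning. arXiv:1707.00183, 2017.
- M. Ornik, A. Israel, and U. Topcu. Control-oriented learning on the fly. arXiv:1709.04889, 2017.
- P.-Y. Oudeyer, F. Kaplan, and V. Hafner. Intrinsic motivation systems for autonomous mental development. *IEEE Trans. Evolutionary Computation*, 2007.
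- A. Sawarni, S. Pal, and S. Barman. Nash regret guarantees for linear bandits. arXiv:2310.02023, 2023.
- H. L. Smith. *Monotone Dynamical Systems*. AMS, 1995.
- S. Vats, S. Harithas, M. T. Akbulut, A. Raghunathan, and G. Konidaris. Deliberate practice: Learning robot skills under a budget. arXiv:2608.13415, 2026.
- Q. Zhang, H. Wang, Y. Huang, Z. Dai, and S. Qiu. What to practice next? Latent profile-guided task selection for skill-evolving LLM agents. arXiv preprint, November 2026.
- P. Zhao, L. Zhang, Y. Jiang, and Z.-H. Zhou. A simple approach for non-stationary linear bandits. *AISTATS*, 2020.

# Appendix

## A Related Work

**Progress-based task selection.** From Zhang et al. (2026) we take the latent multidimensional state, binary feedback, vector-valued progress, and the view that an interaction both measures and changes the agent. Their restarts follow Zhao et al. (2020). Their analysis, like other dynamic-regret analyses (Hu et al., 2026), compares actions within each round. Proposition 5(a) shows that improving such a bound for gap-weighted progress cannot yield Theorem 1.

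**Long-horizon practice allocation.** Lopes and Oudeyer (2012) justify greedy practice under diminishing returns. Improving bandits compare whole policies but give each arm a separate learning curve (Heidari et al., 2016), and their worst-case approximation ratios grow with the number of arms (Blum and Ravichandran, 2025). Vats et al. (2026) give an earlier example in which greedy practice fails, and they compute optimal allocations for a given competence model. Han et al. (2026) study the complexity of sequencing with known prerequisites. Granting an online algorithm a larger budget is the resource-augmentation approach of Kalyanasundaram and Pruhs (2000).

**Control and convex geometry.** Ornik et al. (2017) use short probes to learn local dynamics along one trajectory. They observe the state and approximate a myopic controller. Sawarni et al. (2023) show that the center of the John ellipsoid earns a $1/(r+1)$ fraction of the optimum of every nonnegative linear reward in dimension $r$. The fraction $1/r$ in that nonnegative case can also be obtained from the design theorem of Kiefer and Wolfowitz (1960). Lemma 2 treats signed values with the exact constant, by an argument modeled on classical applications of Helly's theorem to centers of convex bodies (Danzer et al., 1963). The proof of Theorem 3 borrows the copying dynamics and duality of the voter model (Liggett, 1985). The proof of Theorem 4 adapts the block construction of Besbes et al. (2014).

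## B Algorithms

**Algorithm 1: Cover-Select**

*Input:* $T,r,\theta,\Gamma$, the anchors, and the coefficients $\boldsymbol\phi_\tau$.

Compute the parameters in (3) and (6). Repeat the following steps, stopping after round $N$.

1. For $j=1,\dots,d$, run two sweeps, $m$ rounds of task $j$, and a third sweep. Compute $\widehat{\boldsymbol g}_j$ by (4).
2. Form $\widehat{\mathbf G}$ and solve (5), breaking ties lexicographically.
3. For $H-4dm$ rounds, draw tasks independently from the resulting $\boldsymbol x$.

## C Proofs for Theoretical Analysis

### C.1 Assumptions

**Assumption 1.** Equation (1) holds with $L\ge1$. For every task, both $\boldsymbol f_\tau$ and $\nabla p_\tau$ are $L$-Lipschitz and have norm at most $L$ on $\mathcal S$. The set $\mathcal S$ is forward invariant under each flow $\Psi_\tau$.

Let $\mathbf J(\boldsymbol s)\in\mathbb R^{d\times K}$ have rows $\nabla p_i(\boldsymbol s)^\top$ for the anchors $i\le d$.

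**Assumption 2.** The anchor representation in Section 3 holds. There is $\kappa\in(0,1]$ such that $\|\mathbf J(\boldsymbol s)\boldsymbol v\|_\infty\ge\kappa\|\boldsymbol v\|$ whenever $\boldsymbol s\in\mathcal S$, $\|\boldsymbol s-\boldsymbol s_1\|\le L\Gamma$, and $\boldsymbol v$ lies in the range of $\mathbf F(\boldsymbol s)$.

The function $V$ is nondecreasing in $u$. Truncating schedules shows that it is $L$-Lipschitz in $u$, and Grönwall's inequality shows that it is $e^{Lu}$-Lipschitz in $\boldsymbol s$.

### C.2 Lemmas for Theorem 1

Write $h=H/T$. The definition of $\eta$ gives

$$
\frac{\alpha\eta T}{d^2}=\frac{d^2\iota}{\alpha^2\eta^4}\ge1.
$$

Hence $n$ lies between this quantity and twice this quantity. Also $4dm\le H\le5dm/\alpha$. It follows that

$$
h\le10\eta,\qquad \frac mT\le\frac h4,\qquad \frac Tm\sqrt{\frac\iota n}\le\eta,\qquad \frac1{\sqrt H}\le\frac1{\sqrt n}\le\eta. \tag{7}
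$$

The vectors $\boldsymbol\Delta_t-\boldsymbol f_{\tau_t}(\boldsymbol s_t)/T$ are martingale differences with second moment at most $L^2/T^2$. Let $\xi^*$ be the largest norm of their partial sums over a fixed interval of $k$ rounds. Doob's inequality gives

$$
\mathbb E\,\xi^*\le 2L\sqrt k/T. \tag{8}
$$

The first lemma justifies the benchmark.

**Lemma 1.** *Every nonanticipating teacher, even one that knows the learner and observes its state, satisfies*

$$
\mathbb E\max_{t\le T}U(\boldsymbol s_{t+1})\le V(1,\boldsymbol s_1)+3L^2e^L/\sqrt T.
$$

*Proof.* Let $\bar{\boldsymbol s}_t$ follow the flows of the realized tasks from $\boldsymbol s_1$, each for duration $1/T$. One flow step differs from $\boldsymbol f_{\tau_t}(\bar{\boldsymbol s}_t)/T$ by at most $L^2/T^2$. Thus $D_t=\|\boldsymbol s_t-\bar{\boldsymbol s}_t\|$ satisfies

$$
D_{t+1}\le\xi^*+\frac{L^2}T+\frac LT\sum_{i\le t}D_i\qquad(t\le T).
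$$

The discrete Grönwall inequality gives $D_{t+1}\le e^L(\xi^*+L^2/T)$. Now use $U(\bar{\boldsymbol s}_{t+1})\le V(1,\boldsymbol s_1)$ and (8). ∎

**Lemma 2.** *Let $\mathbf F$ have $M$ columns and rank at most $r$, and let $\theta<1/r$. There exist $\boldsymbol x\in\mathcal P$ and $\boldsymbol z^\tau\in\mathcal Z_\tau$ such that $\mathbf F\boldsymbol x=\mathbf F\boldsymbol z^\tau$ for every $\tau$.*

*Proof.* The convex sets $\mathbf F\mathcal P,\mathbf F\mathcal Z_1,\dots,\mathbf F\mathcal Z_M$ lie in a space of dimension at most $r$. By Helly's theorem, they have a common point if every subfamily of at most $r+1$ sets does.

Fix such a subfamily, and let $I$ be the set of tasks appearing in it. We may assume that $I$ is nonempty. Let $\boldsymbol q$ be uniform on $I$.

Suppose first that $|I|\le r$. For each $\tau\in I$,

$$
q_\tau-\theta\sum_{j\ne\tau}q_j=\frac{1+\theta}{|I|}-\theta\ge\frac{1+\theta}{r}-\theta=c.
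$$

Since $R\ge1$, the vector $\boldsymbol q$ belongs to $\mathcal P$ and to every $\mathcal Z_\tau$ with $\tau\in I$. Hence $\mathbf F\boldsymbol q$ is a common point.

If $|I|=r+1$, the subfamily does not include $\mathbf F\mathcal P$. For $\boldsymbol z=R\boldsymbol q$ and $\tau\in I$,

$$
z_\tau-\theta\sum_{j\ne\tau}z_j=R\,\frac{1-r\theta}{r+1}=c.
$$

Hence $\mathbf F\boldsymbol z$ is a common point. ∎

**Lemma 3.** *Suppose that $V$ is differentiable at $(u,\boldsymbol s)$, where $u>0$ and $\boldsymbol s\in\operatorname{int}\mathcal S$. Put $\lambda=\partial_uV$ and $\boldsymbol\ell=\nabla_{\boldsymbol s}V$ at this point. If (2) holds, then*

$$
\lambda\ge0,\qquad 
\min_\tau\boldsymbol\ell^\top\boldsymbol f_\tau(\boldsymbol s)\ge-\theta\lambda,\qquad 
\max_\tau\boldsymbol\ell^\top\boldsymbol f_\tau(\boldsymbol s)\ge\lambda.
$$

*Proof.* The first inequality is monotonicity in $u$. The second follows by differentiating (2) at $\rho=0$. If $\lambda=0$, the second implies the third.

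For $\lambda>0$ we use the standard dynamic-programming argument (Bardi and Capuzzo-Dolcetta, 1997). Split a schedule at time $\rho<u$, or at its end if it is shorter. This gives

$$
V(u,\boldsymbol s)\le\sup_{\boldsymbol s'}V(u-\rho,\boldsymbol s'),
$$

where $\boldsymbol s'$ ranges over states reachable in some duration $\rho'\le\rho$. Each such state is within $L^2\rho^2$ of $\boldsymbol s+\rho'\mathbf F(\boldsymbol s)\boldsymbol q$ for some $\boldsymbol q\in\mathcal P$. Differentiability therefore gives

$$
0\le-\rho\lambda+\rho\max\Big\{0,\ \max_\tau\boldsymbol\ell^\top\boldsymbol f_\tau(\boldsymbol s)\Big\}+o(\rho).
$$

Divide by $\rho$, let $\rho\downarrow0$, and use $\lambda>0$. ∎

**Lemma 4.** *Let $\boldsymbol s,\boldsymbol s'\in\mathcal S$ satisfy $\|\boldsymbol s'-\boldsymbol s\|\le Lh$ and*

$$
\boldsymbol s'-\boldsymbol s=h\big[(1-\alpha')\mathbf F(\boldsymbol s)\boldsymbol x+\alpha'\mathbf F(\boldsymbol s)\boldsymbol q+\boldsymbol\nu\big],
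$$

*where $\boldsymbol x,\boldsymbol q\in\mathcal P$ and $0\le\alpha'\le\alpha$. Suppose that for every $\tau$, some $\boldsymbol z^\tau\in\mathcal Z_\tau$ satisfies $\|\mathbf F(\boldsymbol s)(\boldsymbol x-\boldsymbol z^\tau)\|\le\delta$. Then, for every objective satisfying (2) and every $u\in[h/\Gamma,1]$,*

$$
V(u-h/\Gamma,\boldsymbol s')\ge V(u,\boldsymbol s)-\Lambda hD,
\qquad D=\delta+\|\boldsymbol\nu\|+2RL^2h.
$$

*Proof.* Let $O$ be the product of $(0,1)$ and the interior of $\{\tilde{\boldsymbol s}\in\mathcal S:\|\tilde{\boldsymbol s}-\boldsymbol s\|\le2Lh\}$. This set is nonempty, open, and convex. By Rademacher's theorem, $V$ is differentiable almost everywhere in $O$.

At a point $(\tilde u,\tilde{\boldsymbol s})$ of differentiability, take $\lambda$ and $\boldsymbol\ell$ from Lemma 3, and let $\tau$ attain the maximum there. The definition of $\mathcal Z_\tau$ gives

$$
\boldsymbol\ell^\top\mathbf F(\tilde{\boldsymbol s})\boldsymbol z^\tau\ge c\lambda,\qquad 
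\boldsymbol\ell^\top\mathbf F(\tilde{\boldsymbol s})\boldsymbol q\ge-\theta\lambda.
$$

We have $\|\boldsymbol\ell\|\le\Lambda$, and every column of $\mathbf F(\tilde{\boldsymbol s})-\mathbf F(\boldsymbol s)$ has norm at most $2L^2h$. Therefore

$$
\frac{\boldsymbol\ell^\top(\boldsymbol s'-\boldsymbol s)}h
\ge\big[(1-\alpha')c-\alpha'\theta\big]\lambda-\Lambda D
\ge\frac\lambda\Gamma-\Lambda D,
$$

where the last step uses $c-\alpha(c+\theta)=1/\Gamma$.

Thus the derivative of $V$ in the fixed direction $(-h/\Gamma,\boldsymbol s'-\boldsymbol s)$ is at least $-\Lambda hD$ almost everywhere in $O$. By Fubini's theorem, this bound can be integrated along almost every line in that direction. By continuity, the integrated bound holds for every such segment in $O$. The segment from $(u,\boldsymbol s)$ to $(u-h/\Gamma,\boldsymbol s')$ lies in the closure of $O$. Contracting it toward a point of $O$ and passing to the limit proves the claim. ∎

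**Lemma 5.** *Consider a complete epoch that starts at state $\boldsymbol s$. The solution of (5) satisfies*

$$
\mathbb E\max_\tau\|\mathbf F(\boldsymbol s)(\boldsymbol x-\boldsymbol z^\tau)\|\le1200\,bRL^3\eta/\kappa.
$$

*Proof.* Define $\xi^*$ over the $4dm$ probing rounds of the epoch. The probes produce $3d^2$ success frequencies. Let $\zeta^*$ be the largest absolute difference between one of these frequencies and the average of its $n$ conditional success probabilities. By Hoeffding's lemma, applied conditionally, each difference is sub-Gaussian with variance proxy $1/(4n)$. Hence $\mathbb E\zeta^*\le\sqrt{\iota/(2n)}$.

Let the probe of anchor $j$ start in round $t_j$ at state $\bar{\boldsymbol s}$. Throughout this probe, $\|\boldsymbol s_t-\bar{\boldsymbol s}\|\le4Lm/T$. Put

$$
\boldsymbol A_t=\sum_{t_j\le t'<t}\boldsymbol f_{\tau_{t'}}(\bar{\boldsymbol s}).
$$

The Lipschitz bound on the fields gives

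$$
\|\boldsymbol s_t-\bar{\boldsymbol s}-\boldsymbol A_t/T\|\le16L^2m^2/T^2+2\xi^*.
$$

By Taylor's theorem, every anchor $i$ then satisfies

$$
\big|p_i(\boldsymbol s_t)-p_i(\bar{\boldsymbol s})-\nabla p_i(\bar{\boldsymbol s})^\top\boldsymbol A_t/T\big|
\le24L^3m^2/T^2+2L\xi^*.
$$

Let $\boldsymbol B=n\sum_{i\le d}\boldsymbol f_i(\bar{\boldsymbol s})$. At matching positions of the three sweeps, the values of $\boldsymbol A_t$ have the form

$$
\boldsymbol A,\qquad \boldsymbol A+\boldsymbol B,\qquad \boldsymbol A+2\boldsymbol B+m\boldsymbol f_j(\bar{\boldsymbol s}).
$$

Their second difference is $m\boldsymbol f_j(\bar{\boldsymbol s})$. Moreover, $\|\bar{\boldsymbol s}-\boldsymbol s\|\le Lh$, so

$$
\|\mathbf J(\bar{\boldsymbol s})\boldsymbol f_j(\bar{\boldsymbol s})-\mathbf J(\boldsymbol s)\boldsymbol f_j(\boldsymbol s)\|_\infty\le2L^3h.
$$

Consequently,

$$
\varepsilon:=\max_{j\le d}\|\widehat{\boldsymbol g}_j-\mathbf J(\boldsymbol s)\boldsymbol f_j(\boldsymbol s)\|_\infty
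\le\frac{4T}m\Big(\frac{24L^3m^2}{T^2}+2L\xi^*+\zeta^*\Big)+2L^3h.
$$

Equations (7) and (8) give

$$
\mathbb E\varepsilon\le26L^3h+32L^2/\sqrt n+3\eta\le300L^3\eta.
$$

For every $\boldsymbol w\in\mathbb R^M$, the anchor representation gives

$$
\|(\widehat{\mathbf G}-\mathbf J(\boldsymbol s)\mathbf F(\boldsymbol s))\boldsymbol w\|_\infty\le b\varepsilon\|\boldsymbol w\|_1.
$$

Lemma 2, applied to $\mathbf F(\boldsymbol s)$, now shows that the optimal value of (5) is at most $(R+1)b\varepsilon$. The chosen solution therefore satisfies

$$
\|\mathbf J(\boldsymbol s)\mathbf F(\boldsymbol s)(\boldsymbol x-\boldsymbol z^\tau)\|_\infty\le2(R+1)b\varepsilon\le4Rb\varepsilon
$$

for every $\tau$. Apply Assumption 2 and take expectations. ∎

### C.3 Proof of Theorem 1

*Proof.* Consider a complete epoch from $\boldsymbol s$ to $\boldsymbol s'$. Let $\alpha'=4dm/H\le\alpha$, and let $\boldsymbol q$ contain the task frequencies during the probes. The displacement has the form required by Lemma 4, with

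$$
\boldsymbol\nu=\frac1H\sum_t\big[\boldsymbol f_{\tau_t}(\boldsymbol s_t)-\boldsymbol f_{\tau_t}(\boldsymbol s)\big]
+\frac1H\sum_t\big[T\boldsymbol\Delta_t-\boldsymbol f_{\tau_t}(\boldsymbol s_t)\big]
+\frac1H\sum_{t\text{ after the probes}}\big[\boldsymbol f_{\tau_t}(\boldsymbol s)-\mathbf F(\boldsymbol s)\boldsymbol x\big].
$$

The first term has norm at most $L^2h$. The other two sums consist of martingale differences with second moment at most $L^2$. Thus

$$
\mathbb E\|\boldsymbol\nu\|\le L^2h+2L/\sqrt H\le12L^2\eta.
$$

Let $D_k$ be the quantity $D$ of Lemma 4 for epoch $k$, with $\delta=\max_\tau\|\mathbf F(\boldsymbol s)(\boldsymbol x-\boldsymbol z^\tau)\|$. Lemma 5 and (7) give $\mathbb ED_k\le1232\,bRL^3\eta/\kappa$. Define

$$
Z=2Lh+h\sum_{k\le N/H}D_k.
$$

This variable does not depend on the objective. There are at most $\Gamma/h$ summands and $\Gamma>1$, so $\mathbb EZ\le1300\,\Gamma bRL^3\eta/\kappa$.

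Fix an admissible objective and $t\le N$. Put $u=t/(\Gamma T)\le1$ and $k=\lfloor t/H\rfloor$. Applying Lemma 4 to the first $k$ epochs gives

$$
V(u-kh/\Gamma,\boldsymbol s_{kH+1})\ge V(u,\boldsymbol s_1)-\Lambda h\sum_{i\le k}D_i.
$$

The remaining budget $u-kh/\Gamma$ lies in $[0,h]$, and $\|\boldsymbol s_{t+1}-\boldsymbol s_{kH+1}\|\le Lh$. The left side is therefore at most $U(\boldsymbol s_{t+1})+2Lh$. Since $\Lambda\ge1$, the theorem follows. ∎

### C.4 Proof of Theorem 2

All remaining constructions start at $\boldsymbol s_1=\mathbf 0$ and use the deterministic update $\boldsymbol\Delta_t=\boldsymbol f_{\tau_t}(\boldsymbol s_t)/T$. For Theorems 2–4, responses follow MIRT with zero difficulties. Each loading is a standard basis vector $\boldsymbol e_k$, and every basis vector occurs. Assumption 2 then holds with $\kappa$ depending only on $K$ and $L\Gamma$.

*Proof.* For the upper bound, apply Theorem 1 with $d=M$, $b=1$, $t=N$, and $\Lambda=e^L$. Note that $V(N/(\Gamma T),\boldsymbol s_1)\ge V(1,\boldsymbol s_1)-L/T$.

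For the lower bounds, take $\mathcal S=\mathbb R^r$ and constant fields.

- If $\theta<1/r$, use $r$ tasks with $\boldsymbol f_i=\boldsymbol e_i$, and put $\boldsymbol\ell_i=(1+\theta)\boldsymbol e_i-\theta\mathbf 1$.
- If $\theta\ge1/r$, use $r+1$ tasks, and let $\boldsymbol f_i=\boldsymbol\ell_i$ be the unit vertices of a regular simplex centered at the origin. Distinct vertices have inner product $-1/r$.

In each case the vectors $\boldsymbol\ell_i$ have a common norm $C$. Also $\boldsymbol\ell_i^\top\boldsymbol f_i=1$, and $\boldsymbol\ell_i^\top\boldsymbol f_\tau\in[-\theta,0]$ for $\tau\ne i$. The objective $U_i(\boldsymbol s)=\boldsymbol\ell_i^\top\boldsymbol s/C$ therefore has value function $(\boldsymbol\ell_i^\top\boldsymbol s+u)/C$ and satisfies (2).

For every task $\tau$, the average of $\boldsymbol\ell_i^\top\boldsymbol f_\tau$ over $i$ is $c$ in the first case and $0$ in the second. For any policy, some objective thus has an expected shortfall of at least $(1-c\Gamma)/C$ in the first case and $1/C$ in the second. This excludes every $\Gamma<1/c$ and every finite $\Gamma$, respectively. ∎

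### C.5 Proof of Theorem 3

The learner passes through many short stages. At the end of each stage, one randomly chosen auxiliary skill nearly overwrites the others. The teacher knows which skill will survive, while the selector learns this only after practicing.

*Proof.* **Construction.** Let $c=(1-(r-1)\theta)/r$, which may now be nonpositive. Choose $\Phi_0$ with $\max\{\Gamma c,0\}<\Phi_0<1$. For a small $\epsilon\in(0,1/4)$, put

$$
\beta_0=\frac1{1+2\epsilon(1+\theta)},\qquad \gamma=(1+\theta)\beta_0.
$$

Then $1-2\gamma\epsilon=\beta_0$. We require $\epsilon$ to be small enough that $\beta_0>\Phi_0$.

The state is $(\boldsymbol w,\sigma,v)$, with auxiliary skills $\boldsymbol w\in\mathbb R^r$, a clock $\sigma$, and a target skill $v$. Set

$$
\mathcal S=\Big\{\max_kw_k-\min_kw_k\le1+\theta,\ \ \sigma\ge0,\ \ v\ge0\Big\},\qquad U=\min\{v,1\}.
$$

Stage $j\ge0$ is the clock interval $[j\epsilon,(j+1)\epsilon)$. Its last $\epsilon^2$ units form its *copy part*, and the rest is its *work part*. Choose two Lipschitz $\epsilon$-periodic functions:

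- $\psi$ takes values in $[0,1]$, vanishes on copy parts, and has integral at least $(1-2\epsilon)\epsilon$ over a stage;
- $\omega$ is nonnegative, vanishes on work parts, and has integral $\log(1/\epsilon)$ over a stage.

Draw independent uniform labels $i_0,i_1,\ldots\in[r]$. On stage $j$, put $\boldsymbol k(\sigma)=\mathbf 1/r+\omega(\sigma)\boldsymbol e_{i_j}$. Define

$$
\boldsymbol\ell(\sigma)=\int_\sigma^\infty\exp\Big(-\int_\sigma^{\sigma'}(1+\omega)\Big)\boldsymbol k(\sigma')\,d\sigma',
\qquad \Phi=\boldsymbol\ell(\sigma)^\top\boldsymbol w.
$$

The entries of $\boldsymbol k$ sum to $1+\omega$, so $\boldsymbol\ell$ is a probability vector. It satisfies $\boldsymbol\ell'=(1+\omega)\boldsymbol\ell-\boldsymbol k$.

Finally, choose a bounded, nondecreasing, Lipschitz function $\chi$ that vanishes on $(-\infty,\Phi_0]$ and has $\int_0^1\chi(\beta_0u)\,du\ge1$. Task $\tau\in[r]$ has the dynamics

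$$
\dot{\boldsymbol w}=\mathbf 1-\gamma\psi(\sigma)(\mathbf 1-\boldsymbol e_\tau)+(\boldsymbol k(\sigma)^\top\boldsymbol w)\mathbf 1-(1+\omega(\sigma))\boldsymbol w,
\qquad \dot\sigma=1,\qquad \dot v=\chi(\Phi).
$$

Add two copies of task 1 to carry the remaining MIRT loadings, and identify them with task 1 below. There are at most $r$ distinct fields, so the rank is at most $r$.

**Regularity.** Each difference $w_k-w_l$ has derivative at most $\gamma-(1+\omega)(w_k-w_l)$. Since $\gamma\le1+\theta$, the flows preserve $\mathcal S$. The discrete updates do so as well once $T\ge1+\max\omega$.

Adding a multiple of $\mathbf 1$ to $\boldsymbol w$ changes neither $\dot{\boldsymbol w}$ nor $\boldsymbol\ell'(\sigma)^\top\boldsymbol w$. Hence, on $\mathcal S$, the fields and $\nabla\Phi$ are bounded and Lipschitz. Their constants do not depend on the labels or on $T$.

**Value and interference.** When we differentiate $\Phi$ along task $\tau$, the terms containing $\boldsymbol w$ cancel:

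$$
\dot\Phi=1-\gamma\psi(\sigma)\big(1-\ell_\tau(\sigma)\big). \tag{9}
$$

In the work part of stage $j$, the contribution of the next copy part to $\boldsymbol\ell$ gives

$$
\ell_{i_j}(\sigma)\ge e^{-\epsilon}(1-\epsilon)\ge1-2\epsilon>\tfrac12. \tag{10}
$$

Thus task $i_j$ maximizes (9) throughout stage $j$. The maximal rate $\beta(\sigma)$ lies in $[\beta_0,1]$, and every task has rate at least $\beta(\sigma)-\gamma$.

From any state, the schedule that follows the labels maximizes $\Phi$ at all later times. Its value after duration $u$ is $\Phi^*(u)=\Phi+\int_0^u\beta(\sigma+u')\,du'$. Since $\chi$ is nonnegative and nondecreasing,

$$
V(u,\boldsymbol s)=\min\Big\{1,\ v+\int_0^u\chi(\Phi^*(u'))\,du'\Big\}.
$$

In particular, $V(1,\mathbf 0)=1$.

Now practice any task for duration $\rho$ and then follow the labels. The resulting path satisfies $\widetilde\Phi\ge\Phi^*-\gamma\rho$. For every $u'\ge0$, therefore,

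$$
\widetilde\Phi\big(u'+(1+\theta)\rho\big)\ge\Phi^*(u')+\beta_0(1+\theta)\rho-\gamma\rho=\Phi^*(u').
$$

Within total duration $\rho+(u+\theta\rho)$, this path gains at least as much target skill as the optimal path gains within duration $u$. This proves (2).

**The selector.** Run the policy on the auxiliary system in which $\chi$ is replaced by zero, using the same labels and randomness. The two runs agree as long as $\Phi\le\Phi_0$. It suffices to show that the auxiliary run stays below $\Phi_0$ with probability at least $1-\rho_0$.

Condition on the policy's random seed and on the uniform variables that generate the outcomes. The clock in round $t$ is $\sigma_t=(t-1)/T$. In the auxiliary system, $i_j$ affects neither the state nor the observed fields before the copy part of stage $j$. The tasks chosen in its work part are therefore functions of $i_0,\dots,i_{j-1}$.

By (9), (10), and Taylor's theorem, a round in stage $j$ increases $\Phi$ by at most

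$$
\frac1T\Big[1-\gamma(1-2\epsilon)\psi(\sigma_t)\,\mathbb I\{\tau_t\ne i_j\}\Big]+O(T^{-2}).
$$

Here and below, implied constants depend on the construction but not on the labels or the policy. Let $X_j$ be the sum of the leading terms over stage $j$. For $T\ge1/\epsilon$, we have $|X_j|\le2(1+\theta)\epsilon$ and

$$
\mathbb E[X_j\mid i_0,\dots,i_{j-1}]\le\epsilon c_\epsilon+O(1/T),
\qquad c_\epsilon=1-\gamma(1-2\epsilon)^2(1-1/r).
$$

There are at most $\Gamma/\epsilon$ complete stages, and the leading terms of a partial stage sum to at most $2\epsilon$. Apply Kolmogorov's maximal inequality to the conditionally centered $X_j$. With probability at least $1-4(1+\theta)^2\Gamma\sqrt\epsilon$,

$$
\max_{t\le N+1}\Phi(\boldsymbol s_t)\le\Gamma\max\{c_\epsilon,0\}+\epsilon^{1/4}+2\epsilon+O(1/T).
$$

As $\epsilon\to0$, we have $c_\epsilon\to1-(1+\theta)(1-1/r)=c$. Choose $\epsilon$ small and then $T$ large. The right side is then below $\Phi_0$, and the failure probability is at most $\rho_0$. On the good event, $v$ remains zero in the original run. ∎

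### C.6 Proof of Theorem 4

*Proof.* Put $\zeta=(576\,\Gamma^2T)^{-1/5}$, and take $T$ large enough that $\zeta T\ge1$. The state is $(\sigma,v)\in\mathbb R^2$, and $U=v$. Let $\psi$ equal $1$ on $[0,1]$, vanish outside $(-1,2)$, and be linear on the two remaining intervals. Draw independent uniform labels $i_j\in[M]$ for $j\in\mathbb Z$, and define

$$
\boldsymbol f_\tau(\sigma,v)=\Big(1,\ \zeta\max_{j:\,i_j=\tau}\psi(\sigma/\zeta-j)\Big),
$$

where an empty maximum is zero. Assumption 1 holds with $L=2$. At each clock value, some task increases $v$ at the maximal rate $\zeta$. Hence $V(u,\boldsymbol s)=v+\zeta u$. No task decreases $v$, so the interference is zero.

Let $W_j$ be the set of rounds $t\le N$ with $\sigma_t/\zeta-j\in(-1,2)$. It has at most $4\zeta T$ elements. Fix all labels other than $i_j$, and compare the learner with a null learner in which index $j$ is omitted from the maxima. For any fixed task sequence, their states agree before $W_j$. During $W_j$, they differ only in $v$, and by at most $4\zeta^2$.

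Two Bernoulli laws whose logits differ by $a$ have Kullback–Leibler divergence at most $a^2/8$. By the chain rule, the divergence between the two observed histories through $W_j$ is at most $8\zeta^5T$. By Pinsker's inequality, their total variation distance is at most $2\sqrt{\zeta^5T}=1/(12\Gamma)$. The null law does not depend on $i_j$, so

$$
\Pr(\tau_t=i_j)\le\frac1M+\frac1{12\Gamma}\le\frac1{6\Gamma}\qquad(t\in W_j).
$$

Each round belongs to at most three sets $W_j$. Averaging over the labels gives

$$
\mathbb E\,v_{N+1}\le N\cdot\frac\zeta T\cdot\frac3{6\Gamma}\le\frac\zeta2.
$$

Since $V(1,\mathbf 0)=\zeta$, some choice of labels has the claimed shortfall. ∎

### C.7 Proof of Proposition 5

*Proof.* (a) Write the state as $(v,w)\in[0,1]^2$, and let $U=\min\{v,w\}$. For a small $\epsilon>0$, put $\chi(w)=\epsilon^{-1}\min\{1,4w/\epsilon^2\}$ and

$$
\boldsymbol f_1=\big(\epsilon(1-v),\,0\big),\qquad 
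\boldsymbol f_2=\big(\chi(w)(1-v),\ (\epsilon^2+\chi(w))(1-w)\big).
$$

For large $T$, the updates remain in the square. The fields satisfy the monotonicity condition of Section 2, so the interference is zero.

Under task 2, the second skill is at least $1-e^{-\epsilon^2/2}\ge\epsilon^2/4$ at time $1/2$. From then on, $\chi=1/\epsilon$. Thus $V(1,\mathbf 0)\ge1-e^{-1/(2\epsilon)}$, which is at least $0.99$ for small $\epsilon$.

Any gap weights $(g_1,g_2)$ satisfy $g_1/g_2\ge e^{-1/\gamma_g}$. Take $\epsilon<\frac12\min\{1/\Gamma,e^{-1/\gamma_g}\}$. As long as the oracle has chosen only task 1, we have $w=0$ and $v\le\Gamma\epsilon\le1/2$. Task 1 then scores at least $g_1\epsilon/2$, which exceeds the score $g_2\epsilon^2$ of task 2. By induction, the oracle always chooses task 1, and $U$ remains zero.

(b) Choose $\boldsymbol v\in\ker\mathbf P$ with $v_k=1$ for some $k$, and split it into positive and negative parts, $\boldsymbol v=\boldsymbol v^+-\boldsymbol v^-$. On $\mathcal S=\mathbb R^K$, give one uniformly random task the constant field $\boldsymbol v^+$, and give every other task $\boldsymbol v^-$. Let $U(\boldsymbol s)=s_k$. The rank is at most $2$, the value function is $s_k+u$, and the interference is zero.

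Since $\mathbf P\boldsymbol v^+=\mathbf P\boldsymbol v^-$, the feedback does not depend on which task is special. The policy therefore chooses that task $N/M$ times in expectation. Hence $\mathbb E\,U(\boldsymbol s_{N+1})\le\Gamma/M$ on average, and so also for some choice of the special task. ∎
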